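# Self-Correcting Models for Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a dynamics model on its own rollouts can teach it to correct its mistakes. The existing theory of this method (Talvitie, 2017) needs a deterministic environment, a rollout policy that ignores the state, and a separate model for every rollout depth. This paper removes all three restrictions by changing the loss. The real state is placed in a pool with hallucinated states, and the model is scored on its averaged prediction. With one hallucinated rollout and any no-regret learner, a single model obtains agnostic guarantees in any finite MDP under any rollout policy. The bound is never worse than that of one-step training, and the loss is essentially the only symmetric one that is consistent. When the model class has an unavoidable but correctable defect, larger pools drive the value error to zero, even in cases where one-step training has error proportional to the horizon. A simple rule for truncating rollouts makes the cost polynomial.

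## 1 Introduction

A planner composes a learned model with itself, so most of the model's inputs are its own imperfect outputs. A natural remedy is to train on those inputs. Hallucinated Replay (Talvitie, 2014) runs the model beside the environment and asks it to predict the next real state from its own sampled state. Scheduled sampling (Bengio et al., 2015) and Data as Demonstrator (Venkatraman et al., 2015) are close relatives. These methods use only supervised updates and never differentiate through a rollout.

Talvitie (2017) showed that hallucinated error can bound planning performance more tightly than one-step error, and derived an algorithm, H-DAgger-MC, with agnostic guarantees. That analysis and its sequel (Talvitie, 2018) have three restrictions.

1. **The environment must be deterministic.** Otherwise even a perfect model is penalized for sampling a different outcome from the environment. Huszár (2015) proved the corresponding inconsistency of scheduled sampling.
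2. **The rollout policy must be blind**, so that both rollouts can share their actions.
3. **The model must be unrolled**, with separate parameters at each depth. A single model alters its own training distribution. In Talvitie's experiments this feedback ruined performance even when the class contained a perfect model.

Talvitie posed overcoming these difficulties as an open problem, and suggested that the first one affects every method that compares sampled rollouts with real ones.

Other approaches give up the supervised form. They match distributions using discriminators or teacher scores (Lamb et al., 2016; Sun et al., 2019; Huang et al., 2025), or optimize a proper score of whole rollouts (Brolly, 2026). The popular multi-step reward loss is again inconsistent in stochastic environments (Jiang, 2024). Recent agnostic theory for autoregressive models (Rohatgi et al., 2025; Xu et al., 2026) measures the joint law of a trajectory. A mistake can never be undone in that measure, so it gives no credit for self-correction.

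This paper shows that the supervised form can be kept. Given a real transition from $x$ to $s'$, and hallucinations $z^1,\dots,z^m$ of the same depth, we charge a model $f$ the *pooled loss*

$$
-\log\frac{f(s'\mid x)+f(s'\mid z^1)+\dots+f(s'\mid z^m)}{m+1}.
$$

Section 2 shows that, up to a constant, its excess risk lies between the multi-step error and the one-step bound. Section 3 shows that no-regret learning with this loss is stable for a single model. To our knowledge this is the first guarantee for hallucinated training that is free of all three restrictions. Section 4 proves that the method actually learns to self-correct: under a structural condition on the class, it matches the best model's own rollouts and achieves vanishing value error despite misspecification.

Several ingredients come from elsewhere. Averaging a likelihood over simulated predecessors is simulated maximum likelihood (Pedersen, 1995), which is biased at any finite sample size. Hiding one distinguished sample among independent ones underlies conditional particle filters (Andrieu et al., 2010), semi-implicit variational bounds (Yin and Zhou, 2018) and InfoNCE (van den Oord et al., 2018). Indeed, up to a constant, the pooled loss is the one-step log loss *minus* an InfoNCE loss. Our contribution is its use in hallucinated training and the analysis of the resulting feedback loop.

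### 1.1 Notation and background

Let $\mathcal S$ be the finite set of states that models can generate, $\mathcal S_0\subseteq\mathcal S$ the real states, and $\mathcal A$ a finite action set. Write $x=(s,a)$. The environment is a kernel $P$ from $\mathcal S_0\times\mathcal A$ to $\mathcal S_0$. The reward $R:\mathcal S\times\mathcal A\to[0,1]$ is known. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

A *model* is a kernel from $\mathcal S\times\mathcal A$ to $\mathcal S$. To keep log losses finite, we assume that models give positive probability to every transition that $P$ can make. The model class $\mathcal C$ need not contain a perfect model. We write $\operatorname{conv}\mathcal C$ for mixtures of its kernels, and $pf=\sum_x p(x)f(\cdot\mid x)$.

For nonnegative vectors, let $\mathrm{KL}(a\|b)=\sum a\log(a/b)$ and $\mathrm{He}(a,b)=\sum(\sqrt a-\sqrt b)^2$. For distributions, $\mathrm{TV}^2\le\mathrm{He}\le\mathrm{KL}$.

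A *query* consists of a real starting pair $x_1$ and a Markov rollout policy $\rho$, which may depend on time. Let $p_t$ and $q_t$ be the laws of the $t$-th state-action pair in the environment and in the current model $\hat P$. Define

$$
K_t=\mathrm{KL}(p_t\|q_t),\qquad h_t=\mathrm{He}(p_t,q_t),\qquad
\epsilon_t(f)=\mathbb E_{x\sim p_t}\mathrm{KL}\big(P(\cdot|x)\,\|\,f(\cdot|x)\big).
$$

Both rollouts use the same policy, so $K_{t+1}=\mathrm{KL}(p_tP\|q_t\hat P)$ and $h_{t+1}=\mathrm{He}(p_tP,q_t\hat P)$.

Fix a rollout length $T\ge2$. Let $w_t\propto\gamma^t$ be probability weights on $1\le t\le T-1$, and write $\langle a_t\rangle=\sum_t w_ta_t$. Every nonnegative sequence with $a_1=0$ satisfies

$$
\langle a_t\rangle\le\gamma\langle a_{t+1}\rangle. \tag{1}
$$

## 2 Bounding value error

Let $\epsilon_{val}=|Q_T^\rho(x_1)-\hat Q_T^\rho(x_1)|$ be the model's error in the $T$-step discounted value of a query. This section bounds it by a quantity that supervised learning can minimize. Omitted proofs are in the appendix.

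### 2.1 One-step and multi-step error

The following bounds are standard.

**Lemma 1.** *For any query, $\epsilon_{val}\le H\sqrt{\langle h_{t+1}\rangle}$ and $\langle h_{t+1}\rangle\le\langle K_{t+1}\rangle\le H\langle\epsilon_t(\hat P)\rangle$.*

The last factor of $H$ is the cost of compounding. One-step error cannot reveal whether a model pays it.

**The blur example.** Take any MDP. Add a blurred copy of each state and an absorbing state $\bot$. Define two models that, on a real input, sample from $P$ and then blur the result with probability $\theta$. Model $f$ treats a blurred input like the original. Model $g$ sends it to $\bot$.

A learner that evaluates models only on real inputs cannot distinguish them (compare Green et al., 2026). If they are presented in random order, it gives $g$ weight at least $1/2$ with probability at least $1/2$. Such a mixture avoids $\bot$ through depth $t\geq 2$ with probability at most $(1-\theta/2)^{t-2}$. Take $\theta=1/H$, $T\ge H$, and reward 1 everywhere except at $\bot$, where it is 0. The mixture has value error $\Omega(H)$, while $f$ has value error zero.

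### 2.2 Pooled one-step error

Let $p$ be a law on real pairs, and let $q$ be a law on pairs with $p\ll q$. Fix $m\ge1$ and consider this experiment.

> Draw $I$ uniformly from $\{0,\dots,m\}$. Draw $z_I\sim p$, and draw the other $z_i$ independently from $q$. Draw $y\sim P(\cdot\mid z_I)$.

Call $B=(z_0,\dots,z_m)$ the *pool*, and define

$$
f(y\mid B)=\frac1{m+1}\sum_{i=0}^m f(y\mid z_i),\qquad \ell(f)=-\log f(y\mid B).
$$

The loss is symmetric in the pool, so the shuffling is needed only in the analysis. The *pooled error* is its excess risk,

$$
\mathcal E(f)=\mathbb E\,\mathrm{KL}\big(\Pr(y=\cdot\mid B)\,\|\,f(\cdot\mid B)\big).
$$

It differs from $\mathbb E\,\ell(f)$ by a term that does not depend on $f$. Also let $\epsilon(f)=\mathbb E_{x\sim p}\mathrm{KL}(P(\cdot|x)\|f(\cdot|x))$, and define the *correction gain*

$$
\Gamma(f)=\mathbb E\,\mathrm{KL}\big(\Pr(I=\cdot\mid B,y)\,\|\,\omega_f\big)\ge0,
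\qquad \omega_f(i)=\frac{f(y\mid z_i)}{\sum_j f(y\mid z_j)}.
$$

The gain is large when a hallucination is evidently flawed and $f$ nevertheless predicts the real outcome from it. A subscript $t$ on these quantities means $(p,q)=(p_t,q_t)$. Thus the hallucinations come from $\hat P$ and stay fixed as $f$ varies.

Talvitie's counterexample is a fair coin that is flipped once and then left alone. Suppose the environment gets heads and a perfect model gets tails. The pooled prediction gives each side probability $1/2$. This is exactly right for an observer who does not know which coin is real, so the pooled error is zero.

### 2.3 A bound for all environments and policies

The next lemma is the main tool. It also covers imperfect hallucinations, where the real member of the pool may be easy to identify.

**Lemma 2.** *For any models $f$ and $g$,*

$$
\mathrm{KL}(pP\|qg)\le\mathrm{KL}(p\|q)+\epsilon(f)-\Gamma(f)+\mathbb E[\ell(g)-\ell(f)].
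$$

*Moreover, $\mathcal E(f)\le\mathrm{KL}(p\|q)+\epsilon(f)$.*

*Proof.* Let $\mathsf M$ be the law of $(I,B,y)$. Let $\mathsf M_f$ be its law when instead $z_I\sim q$ and $y\sim f(\cdot\mid z_I)$. Their likelihood ratio is $p(z_I)P(y|z_I)/(q(z_I)f(y|z_I))$. Hence $\mathrm{KL}(\mathsf M\|\mathsf M_f)=\mathrm{KL}(p\|q)+\epsilon(f)$.

Under $\mathsf M_f$, the pool is i.i.d. from $q$. The outcome given the pool has law $f(\cdot\mid B)$, and the index given both has law $\omega_f$. The chain rule in the order $B,y,I$ therefore gives

$$
\mathrm{KL}(p\|q)+\epsilon(f)=G+\mathcal E(f)+\Gamma(f), \tag{2}
$$

where $G\ge0$ is the divergence between the two laws of $B$. This proves the second claim.

Note that $G$ does not depend on $f$. The sum $G+\mathcal E(g)$ is the divergence between the laws of $(B,y)$ under $\mathsf M$ and $\mathsf M_g$. Their $y$-marginals are $pP$ and $qg$, so $\mathrm{KL}(pP\|qg)\le G+\mathcal E(g)$. Substitute for $G$ from (2), and use $\mathcal E(g)-\mathcal E(f)=\mathbb E[\ell(g)-\ell(f)]$. ∎

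The coefficient of $\mathrm{KL}(p\|q)$ is exactly one for every $m$. Errors already present in the hallucinations are therefore not amplified, which is what will make a single model stable.

Let $C_m=(1-(m+1)^{-1/2})^{-2}$. Then $C_m<12$ for all $m\ge1$, and $C_m\to1$.

**Theorem 3.** *In any MDP and for any query,*

$$
\frac{\epsilon_{val}^2}{H^2}\ \le\ \langle h_{t+1}\rangle\ \le\ C_m\langle\mathcal E_t(\hat P)\rangle\ \le\ C_mH\langle\epsilon_t(\hat P)\rangle .
$$

Pooled error thus bounds multi-step error with no compounding factor, and it vanishes for a perfect model. This is the analogue of Theorem 8 of Talvitie (2017), without determinism or blindness.

That earlier setting is covered by including the blind policy's sampled action sequence in the query. There $p_t$ is a point mass, so $\mathrm{TV}(p_t,q_t)\le h_t$ and the square root in Lemma 1 can be dropped. Also, by Jensen's inequality, $\mathcal E_t(f)$ is at most a weighted average of the ordinary and hallucinated log losses.

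Among losses that treat the members of the pool alike, there is no other choice.

**Proposition 4.** *Let $\lambda:(0,1)^{m+1}\to\mathbb R$ be symmetric and continuously differentiable. Suppose that for every positive kernel $P$ between finite sets and every positive input law $p$, the kernel $f=P$ is a stationary point of*

$$
\mathbb E\,\lambda\big(f(y|z_0),\dots,f(y|z_m)\big),\qquad z_i\overset{iid}\sim p,\quad y\sim P(\cdot|z_0).
$$

*Then $\lambda(u)=-c\log\sum_iu_i+c'$ for constants $c,c'$.*

## 3 Pooled DAgger

Algorithm 1 places the pooled loss in the data collection scheme of Ross and Bagnell (2012) and Talvitie (2015, 2017). Let $\mu$ be the initial state distribution and $D_{\mu,\pi}$ the normalized discounted state-action distribution of a policy $\pi$. The agent can reset to $\mu$ and to an exploration distribution $\nu$.

**Algorithm 1 (Pooled DAgger).** For $n=1,\dots,N$:

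1. Obtain one model $\hat P_n$ from an online learner.
2. Plan in $\hat P_n$ to get a stationary rollout policy $\rho_n$ and a stationary execution policy $\hat\pi_n$.
3. Draw $(s_1,a_1)$ from $\nu$ or $D_{\mu,\hat\pi_n}$ with equal probability. With probability $1/2$, redraw $a_1$ from $\rho_n(\cdot|s_1)$.
4. From this pair, run $\rho_n$ once in the environment and $m$ times independently in $\hat P_n$. Each rollout selects its own actions. Let $B_t$ contain the $m+1$ pairs at depth $t$.
5. Give the learner the loss $\mathcal L_n(f)=-\sum_{t=1}^{T-1}w_t\log f(s_{t+1}\mid B_t)$.

For a fixed model $f$, the average regret is

$$
r_N(f)=\frac1N\,\mathbb E\sum_{n=1}^N\big[\mathcal L_n(\hat P_n)-\mathcal L_n(f)\big].
$$

The loss is exp-concave in the kernel. For finite $\mathcal C$, the exponentially weighted mixture has $r_N(f)\le\log|\mathcal C|/N$ for all $f\in\mathcal C$.

A bar denotes an expected average over rounds and, where applicable, depths. For example, $\bar K=\frac1N\mathbb E\sum_n\langle K_{t+1}\rangle$, with $\bar h$ defined likewise, and $\bar\epsilon(f)=\frac1N\mathbb E\sum_n\langle\epsilon_t(f)\rangle$.

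**Theorem 5.** *In any MDP, for any $m\ge1$, any $T$ and any fixed model $f$,*

$$
\bar h\le C_m\big(\bar{\mathcal E}(f)+r_N(f)\big)
\qquad\text{and}\qquad
\bar K\le H\big(\bar\epsilon(f)-\bar\Gamma(f)+r_N(f)\big).
$$

*In particular, if $\mathcal C$ contains a perfect model, any no-regret learner has $\bar K\to0$, and exponential weights has $\bar K\le H\log|\mathcal C|/N$. These statements hold for any adaptive choice of queries.*

The first inequality is the kind of guarantee that H-DAgger-MC offers: rollouts are accurate if some model does well on the hallucinated data. Alone it would not exclude a feedback loop, because the learner might produce data on which every model does badly.

The second inequality excludes this. The learner's hallucinations enter its comparator term only through the nonnegative gain. Discarding the gain leaves exactly the bound that Lemma 1 gives for one-step training.

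Control guarantees follow by the usual argument. Let $\hat A_n(s,a)=\hat Q^{\rho_n}_T(s,a)-\mathbb E_{b\sim\rho_n(\cdot|s)}\hat Q^{\rho_n}_T(s,b)$, computed in $\hat P_n$. Measure the planner's error by

$$
\epsilon_{plan}=\max_{s,a}\hat A_n(s,a)-\min_s\mathbb E_{a\sim\hat\pi_n(\cdot|s)}\hat A_n(s,a).
$$

For greedy one-ply planning this is at most the largest advantage over $\rho_n$ in the model. If $\rho_n=\hat\pi_n$ is optimal in the model, it is at most $H\gamma^T$.

**Corollary 6.** *For any policy $\pi$, let $c^\pi_\nu=\max_xD_{\mu,\pi}(x)/\nu(x)$. Then*

$$
V^\pi(\mu)-\frac1N\mathbb E\sum_nV^{\hat\pi_n}(\mu)\le4c_\nu^\pi H\,\bar\epsilon_{val}+H\bar\epsilon_{plan}+2H^2\gamma^T,
$$

*where $\bar\epsilon_{val}\le H\sqrt{\bar h}\le H\sqrt{\bar K}$.*

The bound for H-DAgger-MC contains the Bellman residual of a blind policy, which further training cannot reduce. Here the rollout policy can improve along with the model. For exact planners, however, the one-step bound of Ross and Bagnell (2012) can have better dependence on $H$.

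## 4 Learning to correct unavoidable errors

Theorem 5 evaluates the comparator on the learner's pools. We now give conditions, stated without reference to those pools, under which the learner must acquire self-correction.

Let $\phi$ map each state to its *content*, and let $\psi:\mathcal S\to[0,1+\chi]$ with $\chi\ge0$. The learner knows neither function.

- **(A1)** For every $g\in\mathcal C$, input $x$ and content $u$,
$$\sum_{s:\phi(s)=u}\psi(s)g(s|x)\le\sum_{s:\phi(s)=u}g(s|x).$$
- **(A2)** Some $f\in\mathcal C$ depends on its input state only through $\phi$, and $\mathrm{KL}\big(P(\cdot|x)\,\|\,\psi f(\cdot|x)\big)\le\eta$ for every real $x$.
- **(A3)** The rollout policies depend on the state only through $\phi$.

One can think of $\psi$ as a realism score. It averages at most one over any model's renderings of a given content. The mean of $\log\psi$ over real states is then an error that no model can avoid, and $\eta$ bounds the remaining error of $f$. The other models may react arbitrarily to badly rendered inputs. Condition (A3) holds for uniform rollouts and for any feedback policy that ignores rendering.

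The blur example has $\psi=\mathbf 1_{\mathcal S_0}/(1-\theta)$ and $\eta=0$. More generally, consider a block MDP (Du et al., 2019) with arbitrary stochastic dynamics on contents and emission probabilities $e(s)$. Suppose that all models render their predicted content with the same incorrect probabilities $b(s)$. Suppose also that one model has the correct content dynamics on all renderings. Then (A1) and (A2) hold with $\psi=e/b$ and $\eta=0$.

Extend $\phi$ to pairs by $\phi(s,a)=(\phi(s),a)$, and let $L=|\phi(\mathcal S_0)||\mathcal A|$. Let $K^\phi_t$ and $h_t^\phi$ be the divergences between the content distributions $\phi p_t$ and $\phi q_t$. Let $K_t^*$ be the infimum of $K_t$ over $\operatorname{conv}\mathcal C$, with each model evaluated on *its own* rollouts.

**Theorem 7.** *Assume (A1)–(A3) and $\hat P_n\in\operatorname{conv}\mathcal C$. Then*

$$
\max\big\{\bar K^\phi,\ \bar K-\bar K^*\big\}\ \le\ 2H\left(\eta+r_N(f)+\frac{\chi L\,e^{1+2\chi H}}{m+1}\right).
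$$

*If the reward depends on the state only through $\phi$, then $\bar\epsilon_{val}\le H\sqrt{\bar h^\phi}\le H\sqrt{\bar K^\phi}$.*

When $\eta=0$, the right side tends to zero as $N$ and $m$ grow. The learner then matches the best multi-step error in the class, and its value error vanishes, although every available model may be wrong at every step. The defect appears only in a term that more simulation can remove, with no extra real data.

### 4.1 Impact of rollout depth

The factor $e^{2\chi H}$ is constant when $\chi=O(1/H)$. The blur example shows that this regime already defeats one-step training. For larger defects, the factor comes from trajectories that the hallucinations have lost track of. It can be removed by ending those training rollouts.

Let $\beta>0$ be a known envelope on $\mathcal S_0$: $P(s|x)\le\beta(s)$ and $g(s|x)\le\beta(s)$ for all inputs $x$ and all $g\in\mathcal C$. Put $W=\sum_{s\in\mathcal S_0}\beta(s)$. The choice $\beta\equiv1$ is always valid. In the block example, $\beta=(1+\chi)b$ gives $W\le(1+\chi)L$, however many renderings there are.

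**Truncation rule.** At each depth $t\ge2$, make $k$ independent probes. A probe draws a fresh $z\sim q_{t-1}$ and succeeds with probability $\hat P_n(s_t|z)/\beta(s_t)$. If all $k$ fail, delete the terms of depth $t$ and beyond from $\mathcal L_n$.

With $\beta\equiv1$, this amounts to stopping when none of $k$ fresh hallucinations equals the real state. Regret is now measured on the truncated losses, and exponential weights keeps the same regret bound.

**Theorem 8.** *Under the assumptions of Theorem 7, Pooled DAgger with truncation satisfies*

$$
\bar h^\phi\le2H\left(\eta+r_N(f)+\frac{(1+\chi)W}{k}+\frac{\chi kL}{m+1}\right).
$$

Suppose that $\eta=0$ and that the reward depends only on content and action. With exponential weights, $\bar\epsilon_{val}\le\delta$ once

$$
N\ge\frac{6H^3\log|\mathcal C|}{\delta^2},\qquad
k=\left\lceil\frac{6H^3(1+\chi)W}{\delta^2}\right\rceil,\qquad
m\ge\frac{6H^3\chi kL}{\delta^2}.
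$$

The number of real rollouts depends on neither the size of the defect nor the number of states. The amount of simulation is polynomial in $L$ and $W$. Some polynomial dependence of this kind is necessary for any method that learns the content distribution.

**Proposition 9.** *For every $d\ge256$ there is a distribution over instances satisfying (A1)–(A3), with $|\mathcal C|=2$, $\chi=1$, $\eta=0$ and $L=|\mathcal S_0|=2d+1$, with the following property. Any algorithm that makes at most $\sqrt d/2$ sampling or likelihood calls to the models, and outputs a mixture of them, has $\mathbb E\,\mathrm{TV}(\phi p_3,\phi q_3)\ge1/32$. This holds even if it knows $P$.*

## 5 Conclusions and future work

The three restrictions on hallucinated training came from its loss, which asked each hallucination to explain the real outcome by itself. Scoring the pool gives a supervised method that is consistent in stochastic environments, accepts feedback policies, and is stable with one model. It also provably stops correctable errors from compounding.

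The guarantees are for expected averages over iterates and require models with computable likelihoods. We have not tested the method empirically. A small pool always satisfies Theorem 5, but it may provide little gain when independent rollouts rarely share content. Hallucinations guided toward the real trajectory might help in that case.

Theorems 7 and 8 exclude rollout policies that react to rendering defects, and an optimizing planner may produce such policies. Removing (A3) is the most important remaining question.

## Appendix: Proofs

### Proof of Lemma 1

Since $p_1=q_1$ and rewards lie in $[0,1]$,

$$
\epsilon_{val}\le\sum_{t=1}^{T-1}\gamma^t\,\mathrm{TV}(p_{t+1},q_{t+1})\le H\langle\sqrt{h_{t+1}}\rangle\le H\sqrt{\langle h_{t+1}\rangle}.
$$

If the reward factors through $\phi$, the same argument applies with $h^\phi$.

The chain rule and data processing give $K_{t+1}\le K_t+\epsilon_t(\hat P)$. Average over $t$ and apply (1). ∎

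### Proof of Theorem 3

The first inequality is in Lemma 1. For the second, let $\alpha=1/(m+1)$ and

$$
v=\mathbb E\,\hat P(\cdot\mid B_t)=\alpha p_t\hat P+(1-\alpha)q_t\hat P.
$$

Joint convexity of KL gives $\mathrm{He}(p_tP,v)\le\mathrm{KL}(p_tP\|v)\le\mathcal E_t(\hat P)$. Convexity and data processing for He give

$$
\mathrm{He}(v,q_t\hat P)\le\alpha\,\mathrm{He}(p_t\hat P,q_t\hat P)\le\alpha h_t.
$$

Since $\sqrt{\mathrm{He}}$ is a metric, $\sqrt{h_{t+1}}\le\sqrt{\mathcal E_t(\hat P)}+\sqrt{\alpha h_t}$. Minkowski's inequality and (1) yield

$$
\sqrt{\langle h_{t+1}\rangle}\le\sqrt{\langle\mathcal E_t(\hat P)\rangle}+\sqrt{\alpha\langle h_{t+1}\rangle},
$$

which rearranges to the second inequality.

For the third, Lemma 2, (1) and Lemma 1 give

$$
\langle\mathcal E_t(\hat P)\rangle\le\langle K_t\rangle+\langle\epsilon_t(\hat P)\rangle\le(\gamma H+1)\langle\epsilon_t(\hat P)\rangle=H\langle\epsilon_t(\hat P)\rangle.\qquad∎
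$$

### Proof of Proposition 4

Put $F(u)=(\sum_iu_i)\,\partial_0\lambda(u)$, which is symmetric in $u_1,\dots,u_m$. By symmetry of $\lambda$, the objective is unchanged if $y$ is drawn from $P(\cdot\mid B)$ instead. Its derivative with respect to $f(y|x)$ at $f=P$ is therefore

$$
p(x)\sum_{z_1,\dots,z_m}p(z_1)\cdots p(z_m)\,F\big(P(y|x),P(y|z_1),\dots,P(y|z_m)\big).
$$

Stationarity among kernels means that this is independent of $y$.

Take $m+1$ inputs $x_0,\dots,x_m$ and three outcomes. Let the columns of $P$ be positive vectors $u$, $u'$ and $\mathbf 1-u-u'$. Set $x=x_0$, and subtract the sums for the first two outcomes. The result is a homogeneous polynomial in $p$ that vanishes on the open simplex, so it vanishes identically. Its coefficient of $p(x_1)\cdots p(x_m)$ is $m!\,(F(u)-F(u'))$.

Thus $F(u)=F(u')$ whenever $u+u'<\mathbf 1$ coordinatewise. Any two points of $(0,1)^{m+1}$ admit a common small $u'$, so $F$ is a constant $-c$. By symmetry, $\partial_i\lambda=-c/\sum_ju_j$ for all $i$. Integrating proves the claim. ∎

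### Proof of Theorem 5

Condition on the history, the model and the query in round $n$. At each depth, the shuffled pool and next real state follow the experiment of Section 2.2 with $(p,q)=(p_t,q_t)$. Let

$$
\Delta_t=\mathbb E[\ell_t(\hat P_n)-\ell_t(f)]=\mathcal E_t(\hat P_n)-\mathcal E_t(f).
$$

The expected average of $\langle\Delta_t\rangle$ over rounds is $r_N(f)$. The first inequality now follows from Theorem 3.

Lemma 2 with $g=\hat P_n$ gives $K_{t+1}\le K_t+\epsilon_t(f)-\Gamma_t(f)+\Delta_t$. By (1),

$$
(1-\gamma)\langle K_{t+1}\rangle\le\langle\epsilon_t(f)-\Gamma_t(f)+\Delta_t\rangle.
$$

Averaging over rounds proves the second inequality. A perfect model has $\bar\epsilon(f)=0$.

We include the standard regret argument. The function $e^{-\mathcal L_n(f)}$ is a product of nonnegative linear functions of $f$, raised to powers whose sum is at most one. It is therefore concave, with or without truncation. Let $Z_n=\sum_{g\in\mathcal C}\exp(-\sum_{i<n}\mathcal L_i(g))$, and let $\hat P_n$ weight the models in proportion to these summands. Concavity gives $e^{-\mathcal L_n(\hat P_n)}\ge Z_{n+1}/Z_n$. Hence, for every $f\in\mathcal C$,

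$$
\sum_n\mathcal L_n(\hat P_n)\le\log Z_1-\log Z_{N+1}\le\log|\mathcal C|+\sum_n\mathcal L_n(f).\qquad∎
$$

### Proof of Corollary 6

Fix a round and drop its index. Let $A=Q^\rho-V^\rho$ be the true infinite-horizon advantage. The performance difference lemma (Kakade and Langford, 2002) states that $V^{\pi'}(\mu)-V^\rho(\mu)=H\,\mathbb E_{D_{\mu,\pi'}}A$ for every $\pi'$. Thus

$$
V^\pi(\mu)-V^{\hat\pi}(\mu)=H\big(\mathbb E_{D_{\mu,\pi}}A-\mathbb E_{D_{\mu,\hat\pi}}A\big).
$$

With $\hat A$ in place of $A$, the bracket is at most $\epsilon_{plan}$. Both $Q^\rho-Q_T^\rho$ and $V^\rho-V_T^\rho$ lie in $[0,H\gamma^T]$, so

$$
|A-\hat A|(s,a)\le\epsilon_{val}(s,a)+\mathbb E_{b\sim\rho(\cdot|s)}\epsilon_{val}(s,b)+H\gamma^T.
$$

Use $D_{\mu,\pi}\le c_\nu^\pi\nu$ and $c_\nu^\pi\ge1$. The four value-error terms then sum to at most $4c_\nu^\pi$ times the expected value error of the query drawn in step 3. Average over rounds. The bound on $\bar\epsilon_{val}$ follows from Lemma 1 and Jensen's inequality. ∎

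### A common step for Theorems 7 and 8

Fix a query and $\hat P\in\operatorname{conv}\mathcal C$. Condition (A1) is linear, so $\hat P$ satisfies it. Write $\psi(s,a)=\psi(s)$. Put $\tilde q_1=q_1$, and $\tilde q_t=\psi q_t$ for $t\ge2$.

By (A1) and (A3), for $t\ge2$ the conditional mean of $\psi(z)$ given $\phi(z)$ under $q_t$ is at most one. Hence $\phi\tilde q_t\le\phi q_t$ for all $t$. The log-sum inequality then gives, for any $\tilde p\ge0$,

$$
\mathrm{KL}(\tilde p\|\tilde q_t)\ge\mathrm{KL}(\phi\tilde p\|\phi q_t). \tag{3}
$$

The next lemma shows that the correction gain refunds the unavoidable error of the preceding step. Its counting of look-alikes resembles the argument of Feldman et al. (2021).

**Lemma 10.** *Let $0\le\tilde p\le p_t$ have mass $|\tilde p|>0$, and let $f$ be the model in (A2). Put $\Delta=|\tilde p|\,\mathbb E[\ell(\hat P)-\ell(f)]$, computed with $p=\tilde p/|\tilde p|$ and $q=q_t$. Then*

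$$
\mathrm{KL}\big(\tilde pP\,\|\,\psi\cdot(q_t\hat P)\big)\le\mathrm{KL}(\tilde p\|\tilde q_t)+\eta+b_t(\tilde p)+\Delta,
$$

*where*

$$
b_t(\tilde p)=\chi\sum_v\phi\tilde p(v)\min\left\{1,\frac1{(m+1)\,\phi q_t(v)}\right\}.
$$

*Proof.* It suffices to treat $\tilde p=p$. The general case follows on multiplying by $|\tilde p|$ and adding $|\tilde p|\log|\tilde p|$ to both sides.

Apply Lemma 2 with $g=\hat P$, and subtract $\mathbb E_{pP}\log\psi$ from both sides. By (A2) this quantity is finite, and $\epsilon(f)-\mathbb E_{pP}\log\psi\le\eta$. Therefore

$$
\mathrm{KL}\big(pP\,\|\,\psi\cdot(q_t\hat P)\big)\le\mathrm{KL}(p\|q_t)+\eta-\Gamma(f)+\Delta.
$$

For $t=1$, use $\Gamma(f)\ge0$. For $t\ge2$, it remains to show that

$$
\Gamma(f)\ge\mathbb E_p\log\psi-b_t(p). \tag{4}
$$

Group the members of the pool by their value of $\phi$. Let $\tau_i$ be $\psi(z_i)$ divided by the average of $\psi$ in its group, with $0/0=0$. By (A2), $\omega_f$ is constant on each group, so $\sum_i\omega_f(i)\tau_i\le1$. Apply the inequality $\mathrm{KL}(a\|b)\ge\mathbb E_a\log\tau-\log\mathbb E_b\tau$ given $(B,y)$. This yields $\Gamma(f)\ge\mathbb E\log\tau_I$.

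Given $z_I=x$, let $J$ be the number of other members of its group. Then $J\sim\mathrm{Bin}(m,u)$ with $u=\phi q_t(\phi(x))$. Given $J$ as well, each of these members has mean score at most one. By Jensen's inequality,

$$
\mathbb E[\log\tau_I\mid x,J]\ge\log\psi(x)-\log\frac{\psi(x)+J}{J+1}\ge\log\psi(x)-\frac{\chi}{J+1}.
$$

Finally,

$$
\mathbb E\frac1{J+1}=\frac{1-(1-u)^{m+1}}{(m+1)u}\le\min\left\{1,\frac1{(m+1)u}\right\},
$$

which proves (4). ∎

### Proof of Theorem 7

Fix a round and put $\Psi_t=\mathrm{KL}(p_t\|\tilde q_t)$. Then $\Psi_1=0$, and $\Psi_t\ge K_t^\phi\ge0$ by (3). For $t\ge2$ we have $\Psi_t=K_t-\mathbb E_{p_t}\log\psi$. This expression is nonnegative for every model in $\operatorname{conv}\mathcal C$, so $K_t^*\ge\mathbb E_{p_t}\log\psi$. Hence $\Psi_t\ge K_t-K_t^*$ as well, and it suffices to bound $\Psi$.

If $\chi=0$, then $b_t=0$. Otherwise set $\zeta=1+2\chi H$. Consider a value $v$ with masses $a=\phi p_t(v)>0$ and $a'=\phi q_t(v)$. There are at most $L$ such values.

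- If $a\le e^\zeta a'$, its contribution to $b_t(p_t)/\chi$ is at most $e^\zeta/(m+1)$.
- Otherwise its contribution is at most $a\le(a\log(a/a')-a+a')/(\zeta-1)$.

Over all $v$, the terms $a\log(a/a')-a+a'$ are nonnegative and sum to $K_t^\phi\le\Psi_t$. Thus

$$
b_t(p_t)\le b^*+\frac{\Psi_t}{2H},\qquad b^*=\frac{\chi Le^{1+2\chi H}}{m+1}.
$$

Lemma 10 with $\tilde p=p_t$ now gives

$$
\Psi_{t+1}\le\Big(1+\frac1{2H}\Big)\Psi_t+\eta+b^*+\Delta_t.
$$

Since $1-\gamma(1+\frac1{2H})\ge\frac1{2H}$, inequality (1) implies $\langle\Psi_{t+1}\rangle\le2H(\eta+b^*+\langle\Delta_t\rangle)$. Average over rounds. The value bound follows from the proof of Lemma 1. ∎

### Proof of Theorem 8

Fix a round, and for the analysis run the truncation rule through depth $T$. Let $\tilde p_t(x)$ be the probability that $x_t=x$ and that the rollout has survived the probes at all depths up to $t$. Conditional on survival, the next real state still follows $P$, and the hallucinations in the pool are still independent draws from $q_t$. So the term $\Delta_t$ of Lemma 10, with $\tilde p=\tilde p_t$, is the expected truncated loss difference at depth $t$.

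Let $\kappa_t=1-|\tilde p_t|$, and define

$$
\Psi_t=\mathrm{KL}(\tilde p_t\|\tilde q_t)+2\kappa_t,\qquad\text{so that }\Psi_1=0.
$$

*The potential controls the error.* We have $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Together with (3), this gives

$$
\mathrm{He}(\phi\tilde p_t,\phi q_t)\le\mathrm{KL}(\tilde p_t\|\tilde q_t)+\kappa_t.
$$

Since $\tilde p_t\le p_t$, also $\mathrm{He}(\phi p_t,\phi\tilde p_t)\le\kappa_t$. The triangle inequality gives $h_t^\phi\le2\Psi_t$. In particular $\Psi_t\ge0$.

*Surviving states are well covered.* Write $p'=\tilde p_tP$ and $q'=q_t\hat P$. A real state $s$ at depth $t+1$ fails all its probes with probability $\sigma(s)=(1-q'(s)/\beta(s))^k$. Since $p'\le\beta$ and $1-\sigma\le kq'/\beta$, we have $(1-\sigma)p'\le kq'$. Thus $\tilde p_{t+1}\le kq_{t+1}$, and also $\tilde p_1=q_1$. It follows that at every depth

$$
b_t(\tilde p_t)\le\frac{\chi kL}{m+1}.
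$$

*Truncation costs little.* The mass removed at depth $t+1$ is $\sum_s\sigma p'=\kappa_{t+1}-\kappa_t$. Use $\log(1-\sigma)\le0$, and then $a\log(a/b)\ge2a-eb$. With all sums over $\mathcal S_0$,

$$
\begin{aligned}
\mathrm{KL}(\tilde p_{t+1}\|\tilde q_{t+1})
&=\sum_s(1-\sigma)p'\log\frac{(1-\sigma)p'}{\psi q'}\\
&\le\mathrm{KL}(p'\|\psi q')-\sum_s\sigma p'\log\frac{p'}{\psi q'}\\
&\le\mathrm{KL}(p'\|\psi q')-2(\kappa_{t+1}-\kappa_t)+e\sum_s\sigma\psi q'.
\end{aligned}
$$

Because $\sigma q'\le q'e^{-kq'/\beta}\le\beta/(ek)$, the last term is at most $(1+\chi)W/k$.

Combining these bounds with Lemma 10,

$$
\Psi_{t+1}\le\Psi_t+\eta+\frac{(1+\chi)W}{k}+\frac{\chi kL}{m+1}+\Delta_t.
$$

Apply (1), use $h^\phi_{t+1}\le2\Psi_{t+1}$, and average over rounds. ∎

### Proof of Proposition 9

There is one action. The environment moves from its start to a uniform state $i\in\{1,\dots,d\}$, and then to an absorbing state $i'$. Add blurred states $1^\dagger,\dots,d^\dagger$. Independently draw a uniform permutation $\sigma$ of $\{1,\dots,d\}$ and a uniform function $\tau$ from this set to itself.

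From the start, both models choose uniformly among the $2d$ states $i$ and $i^\dagger$. On all other real states they agree with $P$. From $i^\dagger$, model $f$ moves to $\sigma(i)'$ and model $g$ moves to $\tau(i)'$. The two models are presented in random order.

Let $\phi$ fix the real states, and set $\phi(i^\dagger)=\sigma(i)$. Let $\psi$ equal 2 on the states $i$, 0 on the blurred states, and 1 elsewhere. Then (A1)–(A3) hold with $\chi=1$ and $\eta=0$.

Let $Y$ be the weight that the algorithm gives to $g$. Let $U$ be the fraction of $\{1,\dots,d\}$ outside the image of $\tau$. At depth 3, the corresponding absorbing states have real probability $U$ and model probability $(1-Y/2)U$. The total variation error is therefore at least $YU/2$.

If $\tau$ were a uniform permutation, the models would be exchangeable and $\mathbb EY$ would equal $1/2$. Each call reveals at most one value of $\tau$. Sampling these values with and without replacement can be coupled to agree until the first collision. In $j\le\sqrt d/2$ calls, a collision has probability at most $j^2/(2d)\le1/8$. Hence $\mathbb EY\ge3/8$.

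Also $\mathbb EU=(1-1/d)^d\ge1/4$. Changing one value of $\tau$ changes $U$ by at most $1/d$, so the Efron–Stein inequality gives $\operatorname{Var}U\le1/(4d)$. Therefore

$$
\mathbb E[YU]\ge\mathbb EY\,\mathbb EU-\mathbb E|U-\mathbb EU|\ge\frac3{32}-\frac1{2\sqrt d}\ge\frac1{16},
$$

and the expected error is at least $1/32$. ∎
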